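\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\argmin}{arg\,min}
\allowdisplaybreaks

\title{Finite length of stochastic two-step inertial Bregman PALM on all
Kurdyka--{\L}ojasiewicz functions with a vanishing fraction of restarts}
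\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.}
We study the stochastic two-step inertial Bregman proximal alternating linearized minimization (STiBPALM) algorithm of Guo, Zhao and Dong for nonconvex and nonsmooth finite sums. We restart its gradient estimator by a rule that reads only step lengths. The rule applies to SAGA and SARAH and adds $O(K^{2/3}\log^6K)$ full gradients in $K$ iterations. For every Kurdyka--{\L}ojasiewicz (K{\L}) objective, almost surely the iterates either tend to infinity or have finite length and converge to a critical point. The step-size condition is weaker than that of Guo, Zhao and Dong. It involves no K{\L} exponent, no exponent need exist, and the limiting value may be random. For definable objectives and uniformly bounded iterates, the length has finite moments of all orders. Almost sure rates are also given. A semialgebraic example shows that variance reduction without restarts does not imply convergence, however small the variance constants are.

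\medskip
\noindent AMS Mathematics Subject Classification: 49J52, 65K10, 90C15, 90C26.

\section{Introduction}

This paper concerns the problem
\begin{equation}\label{MP}
\min_{x\in\R^{l_1},\,y\in\R^{l_2}}\ \Phi(x,y)=f(x)+H(x,y)+g(y),\qquad H=\frac1n\sum_{i=1}^nH_i .
\end{equation}
Here $f$ and $g$ are proper and lower semicontinuous, and each $H_i$ has a gradient that is Lipschitz continuous on bounded sets. None of these functions need be convex. Sparse nonnegative matrix factorization and blind image deconvolution are two standard instances \cite{BST,PS}.

Bolte, Sabach and Teboulle \cite{BST} introduced proximal alternating linearized minimization (PALM) and proved that its bounded sequences have finite length whenever $\Phi$ is a K{\L} function. Their step size depends only on Lipschitz constants. Pock and Sabach \cite{PS} added inertia. For large $n$, Driggs et al.\ \cite{DT} replaced the partial gradients by variance-reduced estimators such as SAGA \cite{SAGA} and SARAH \cite{SARAH}, and Hertrich and Steidl \cite{HS} combined these with inertia. Guo, Zhao and Dong \cite{GZD} then proposed STiBPALM, which has two inertial steps and Bregman distances. Their Theorem 4.1 asserts finite length and convergence in expectation for semialgebraic $\Phi$ and bounded iterates, provided that
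\begin{equation}\label{old}
\theta>L+2\alpha_1+2\alpha_2+2\sqrt{10\bar V+4L^2(\gamma_1^2+\gamma_2^2)} .
\end{equation}
Here $\theta$ is the strong convexity modulus of the kernels, $L$ is a Lipschitz constant, $\alpha_i,\gamma_i$ bound the inertial parameters, and $\bar V=V_1+V_\Upsilon/\rho$ collects the constants of their estimator.

That proof uses a K{\L} inequality for expectations taken from \cite[Lemma 4.5]{DT}. Zhang \cite{Zhang} showed that such an inequality can fail. She proved almost sure finite length from the pointwise K{\L} property, assuming that the objective values converge to a deterministic constant. This excludes problems in which sampling can lead to different critical values. Fest, Repetti and Chouzenoux \cite{FRC} apply the K{\L} inequality in the smooth case when the Lyapunov values eventually exceed their limit. Yang \cite{Yang} allows random limiting values for randomized block methods with exact gradients, and treats estimators with memory under further hypotheses, through an augmented K{\L} potential. For Finito/MISO, a Lyapunov function that decreases along every path is available \cite{LTP}. The usual Lyapunov functions of SAGA and SARAH decrease only in conditional expectation, and this is the main obstacle.

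We show that a vanishing fraction of full gradients, suitably placed, removes this obstacle. The update formulas of STiBPALM are unchanged, no step is rejected, and $\Phi$ is never evaluated. The contributions are the following.

(1) We give a restart rule for the estimator. It adds $O(K^{2/3}\log^6K)$ full gradients in $K$ iterations, whether or not $\Phi$ is a K{\L} function (Theorem \ref{thcost}). SARAH keeps its $O(n+\sqrt n\,\varepsilon^{-2})$ complexity.

(2) For every K{\L} function, almost every path that does not tend to infinity has finite length and converges to a critical point (Theorem \ref{thmain}(i)). The parameter condition does not depend on the desingularizing function, and for SAGA and SARAH it is strictly weaker than \eqref{old}. Nothing is assumed about the limiting value.

(3) For definable $\Phi$, in particular semialgebraic $\Phi$, and uniformly bounded iterates, all moments of the length are finite (Theorem \ref{thmain}(ii)). The first moment is the quantity considered in \cite{GZD}. We also prove almost sure rates (Theorem \ref{thrate}).

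(4) Theorem \ref{thmain} is false without restarts, and so is \cite[Theorem 4.1]{GZD} for the general class of estimators in its statement (Proposition \ref{counter}).

Section \ref{sec2} collects the tools, and Section \ref{sec3} describes the algorithm. Section \ref{sec4} contains the convergence analysis and Section \ref{sec5} the counterexample. The appendix verifies our hypotheses for SAGA and SARAH.

\section{Preliminaries}\label{sec2}

We write $\partial$ for the limiting subdifferential. A point $z$ is critical if $0\in\partial\Phi(z)$. The Bregman distance of a differentiable function $\phi$ is $D_\phi(x,x')=\phi(x)-\phi(x')-\langle\nabla\phi(x'),x-x'\rangle$. It is at least $\frac\theta2\|x-x'\|^2$ when $\phi$ is $\theta$-strongly convex.

\begin{definition}[K{\L} property \cite{BST}]
The function $\Phi$ has the K{\L} property at $z^*$ if there are $\eta_0>0$, a neighborhood of $z^*$, and a continuous concave function $\varphi:[0,\eta_0)\to\R_+$, with $\varphi(0)=0$ and with a continuous positive derivative on $(0,\eta_0)$, such that
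\[
\varphi'(\Phi(z)-\Phi(z^*))\,\dist(0,\partial\Phi(z))\ge1
\]
for all $z$ in that neighborhood with $0<\Phi(z)-\Phi(z^*)<\eta_0$. It has exponent $\vartheta\in[0,1)$ at $z^*$ if one can take $\varphi(r)=cr^{1-\vartheta}$. It is a K{\L} function if it has the K{\L} property at every point of $\dom\partial\Phi$.
\end{definition}

A function is called definable if its graph belongs to an o-minimal structure on the real field. Semialgebraic functions are definable.

\begin{lemma}[{\cite[Theorem 11 of the arXiv version]{BDLS}}]\label{lemdef}
Let $\Phi$ be lower semicontinuous and definable, let $Z$ be a ball, and let $v\in\R$. There are $\eta_v>0$ and a function $\varphi_v$ on $[0,\eta_v)$, with the properties of $\varphi$ above, such that
\[
\varphi_v'(|\Phi(z)-v|)\,\dist(0,\partial\Phi(z))\ge1\qquad\text{if }z\in Z\text{ and }0<|\Phi(z)-v|<\eta_v .
\]
\end{lemma}

The cited theorem gives a definable $\varphi_v$, without asserting concavity. Its derivative is monotone near $0$. If the derivative is nondecreasing there, $\varphi_v$ can be replaced by a linear function. So $\varphi_v$ may be taken concave.

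\begin{lemma}[Doob and Ville]\label{lemmart}
A nonnegative supermartingale $\{X_t\}$ converges almost surely to a finite limit, and $\PP(\sup_tX_t\ge r)\le\E X_0/r$ for all $r>0$.
\end{lemma}

\section{STiBPALM with a restarted gradient estimator}\label{sec3}

Choose $z_0=(x_0,y_0)\in\dom\Phi$ and set $z_{-1}=z_{-2}=z_0$. For $i=1,2$, fix sequences $\gamma_{ik},\mu_{ik}\in[0,\gamma_i]$ and $\alpha_{ik},\beta_{ik}\in[0,\alpha_i]$. The iteration of \cite{GZD} for $z_k=(x_k,y_k)$ is
\begin{equation}\label{iter}
\left\{
\begin{aligned}
u_k&=x_k+\gamma_{1k}(x_k-x_{k-1})+\gamma_{2k}(x_{k-1}-x_{k-2}),\\
x_{k+1}&\in\argmin_x\big\{f(x)+\langle x,\widetilde\nabla_x(u_k,y_k)\rangle+D_{\phi_1}(x,x_k)\\
&\hspace{25mm}+\langle x,\alpha_{1k}(x_{k-1}-x_k)+\alpha_{2k}(x_{k-2}-x_{k-1})\rangle\big\},\\
v_k&=y_k+\mu_{1k}(y_k-y_{k-1})+\mu_{2k}(y_{k-1}-y_{k-2}),\\
y_{k+1}&\in\argmin_y\big\{g(y)+\langle y,\widetilde\nabla_y(x_{k+1},v_k)\rangle+D_{\phi_2}(y,y_k)\\
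&\hspace{25mm}+\langle y,\beta_{1k}(y_{k-1}-y_k)+\beta_{2k}(y_{k-2}-y_{k-1})\rangle\big\}.
\end{aligned}\right.
\end{equation}

\begin{assumption}\label{ass}
(i) $\Phi\ge\underline\Phi>-\infty$.

(ii) There is a constant $L$ such that $\nabla_xH(\cdot,y_k)$ and $\nabla_yH(x_{k+1},\cdot)$ are $L$-Lipschitz for all $k$.

(iii) The kernels $\phi_1,\phi_2$ are differentiable and $\theta$-strongly convex, and their gradients are Lipschitz on bounded sets.

(iv) The subproblems in \eqref{iter} have solutions, which are selected measurably.
\end{assumption}

We number the \emph{calls} to the estimator by $t=0,1,\dots$, so that call $2k$ updates $x$ and call $2k+1$ updates $y$. The current points $\zeta_t$ and the query points $w_t$ are
\[
\zeta_{2k}=z_k,\quad \zeta_{2k+1}=(x_{k+1},y_k),\qquad w_{2k}=(u_k,y_k),\quad w_{2k+1}=(x_{k+1},v_k).
\]
Let $\nabla_t$ mean $\nabla_x$ for even $t$ and $\nabla_y$ for odd $t$, and let $\widetilde\nabla_t$ be the estimate returned by call $t$. Put
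\[
e_t=\widetilde\nabla_t-\nabla_tH(w_t),\qquad d_t=\|\zeta_{t+1}-\zeta_t\|,\qquad \delta_t=\|w_t-w_{t-2}\| .
\]
For $t<0$ set $\zeta_t=w_t=z_0$ and $e_t=0$. Let $\F_t$ be generated by the randomness of the calls before $t$, and let $\E_t=\E[\,\cdot\mid\F_t]$. Then $\zeta_t$, $w_t$ and $\delta_t$ are $\F_t$-measurable.

A \emph{restart} is a call that computes all $n$ gradients $\nabla_tH_i(w_t)$, returns their mean, and resets the estimator's memory for that block to these values. It does not affect the inertial terms.

\begin{algorithm}\label{alg}
Fix an integer $q\ge1$, and put $\nu_m=\log(m+2)$ and $\tau_m=\exp(-\nu_m^2)$ for $m\ge1$. Run \eqref{iter}, grouping the calls into \emph{windows} $I_m=\{s_m,\dots,s_{m+1}-1\}$ with $s_1=0$. At a call $t$ of window $m$, compute
\[
S_t=\tau_m+\sum_{i=s_m}^t\delta_i^2 .
\]
\begin{itemize}
\item[(R1)] Call $t$ is a restart if $t\le s_m+1$ or $\delta_t^2>S_t/\nu_m^4$. Otherwise it is an ordinary call.
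\item[(R2)] Call $t$ is the last one of its window if $(t-s_m+1)\max\{1/m,\sqrt{S_t}\}\ge q$.
\end{itemize}
\end{algorithm}

Both decisions are $\F_t$-measurable. Rule (R1) ensures that each ordinary call contributes only a small share of $S_t$, which will give concentration of the errors. Rule (R2) will bound the length of a window by a power of the decrease achieved in it. It also gives
\begin{equation}\label{size}
|I_m|\le qm,\qquad s_{m+1}\le qm^2 .
\end{equation}

In the next two definitions, $B_t$ is a uniform random subset of $\{1,\dots,n\}$ of size $b$. All samples are drawn independently at every call, and they are ignored at a restart.

\begin{definition}[SAGA \cite{SAGA}]
Let $t_i$ be the last call before $t$, for the same block, that was a restart or had $i$ in its batch. An ordinary call returns
\[
\widetilde\nabla_t=\frac1b\sum_{i\in B_t}\big(\nabla_tH_i(w_t)-\nabla_tH_i(w_{t_i})\big)+\frac1n\sum_{i=1}^n\nabla_tH_i(w_{t_i}).
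\]
\end{definition}

\begin{definition}[SARAH \cite{SARAH,DT}]
Let $p>1$. An ordinary call returns $\nabla_tH(w_t)$ with probability $1/p$, and otherwise returns
\[
\widetilde\nabla_t=\widetilde\nabla_{t-2}+\frac1b\sum_{i\in B_t}\big(\nabla_tH_i(w_t)-\nabla_tH_i(w_{t-2})\big).
\]
\end{definition}

The analysis uses only two properties of the estimator. Set $\bar\delta_t=0$ if $t$ is a restart, and $\bar\delta_t=\max\{\bar\delta_{t-2},\delta_t\}$ otherwise. Calls $0$ and $1$ are always restarts.

\begin{definition}[regular variance-reduced estimator]\label{defvr}
An estimator is \emph{regular} with constant $V>0$ if there are $\rho\in(0,1]$, $\F_{t+1}$-measurable variables $\Upsilon_t\ge0$ (zero for $t<0$), and $\F_t$-measurable variables $A_t\ge0$ with the following properties.

(i) (Variance bound) $\E_t[\|e_t\|^2+\Upsilon_t]\le(1-\rho)\Upsilon_{t-2}+V\delta_t^2$.

(ii) (Short memory) $\|e_t\|^2+\Upsilon_t\le A_t^2\bar\delta_t^{\,2}$, and there are $C,c>0$ with $\PP(A_t>r)\le Ce^{-cr}$ for all $t,r\ge0$.
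\end{definition}

Condition (i) is a version of the conditions in \cite{DT,GZD,Zhang} whose right-hand side is known before sampling. Condition (ii) is additional. For SAGA and SARAH, $A_t$ is a multiple of a bound on the age of the stored information.

\begin{proposition}\label{propvr}
Suppose that $\|\nabla H_i(w_t)-\nabla H_i(w_{t'})\|\le M\|w_t-w_{t'}\|$ for a constant $M>0$ and all $i,t,t'$. Then SAGA is regular with $V=4M^2n^2/b^3$, and SARAH is regular with $V=(p-1/p)M^2/b$.
\end{proposition}

The proof is in the appendix. The variance bounds of \cite{GZD} use the same Lipschitz hypothesis.

\section{Convergence analysis under the K{\L} property}\label{sec4}

Throughout this section Assumption \ref{ass} holds, Algorithm \ref{alg} is run with a regular estimator, and
\begin{equation}\label{step}
\theta>L+2(\alpha_1+\alpha_2)+2L(\gamma_1+\gamma_2)+2\sqrt{V(1+\Gamma^2)},\qquad\Gamma=1+2\gamma_1+2\gamma_2 .
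\end{equation}

\begin{remark}
For SAGA and SARAH, \eqref{step} is strictly weaker than \eqref{old}. Let $G=1+2\gamma_1^2+\gamma_2^2$, so that $1+\Gamma^2\le8G$. The constants of \cite[Proposition 3.1]{GZD} satisfy $\bar V\ge816M^2Gn^2/b^3$ for SAGA and $\bar V=6(p-1/p)M^2G$ for SARAH. In both cases $V(1+\Gamma^2)\le2\bar V$. By the Cauchy--Schwarz inequality,
\[
L(\gamma_1+\gamma_2)+\sqrt{2\bar V}\le\sqrt{\tfrac14+\tfrac14+\tfrac15}\,\sqrt{10\bar V+4L^2(\gamma_1^2+\gamma_2^2)} .
\]
\end{remark}

Put $\bar\alpha_i=\alpha_i+L\gamma_i$. Choose $\eta\in(0,\rho]$ so small that, with $V'=(1+\eta)V$ and $\sigma=\sqrt{V'(1+\Gamma^2)}$,
\[
\kappa:=\frac{(\theta-L)/2-\bar\alpha_1-\bar\alpha_2-\sigma}{7+2\sigma^2}>0 .
\]
Define
\[
\lambda=\frac1{2\sigma}+2\kappa,\qquad \xi_t=\|e_t\|^2-V'\delta_t^2,\qquad a_t=\Big(\|e_t\|^2+\|e_{t-1}\|^2+\sum_{i=0}^6d_{t-i}^2\Big)^{1/2}.
\]
The letters $C,c$ denote positive constants that may change from line to line. They are deterministic unless stated otherwise.

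\begin{lemma}[$\ell_2$ summability]\label{lemdesc}
There are $\F_t$-measurable variables $\Psi_t$, with $\Psi_0=\Phi(z_0)$, such that along every path
\begin{gather}
\Psi_{t+1}+\kappa a_t^2\le\Psi_t+\lambda\xi_t,\label{desc}\\
\Psi_t\ge\Phi(\zeta_t)+\lambda V'\delta_t^2,\qquad\Psi_{t+1}\le\Phi(\zeta_{t+1})+Ca_t^2,\qquad d_{t-1}^2\le\delta_t^2\le(1+\Gamma^2)a_t^2.\label{comp}
\end{gather}
Moreover $\E\sum_ta_t^2\le(\Phi(z_0)-\underline\Phi)/\kappa$. In particular,
$Q:=1+\sum_m\tau_m+\sum_t\delta_t^2$ has finite expectation.
\end{lemma}

\begin{proof}
In the subproblem of call $t$, compare the minimizer with the previous value of the block. Then apply the descent lemma to $H$ in that block. Since
$\|\widetilde\nabla_t-\nabla_tH(\zeta_t)\|\le\|e_t\|+L\gamma_1d_{t-2}+L\gamma_2d_{t-4}$, we get
\begin{equation}\label{basic}
\Phi(\zeta_{t+1})\le\Phi(\zeta_t)-\frac{\theta-L}2d_t^2+d_t\big(\|e_t\|+\bar\alpha_1d_{t-2}+\bar\alpha_2d_{t-4}\big).
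\end{equation}
One block of $w_t-w_{t-2}$ has norm $d_{t-1}$. The other has norm at most
$(1+\gamma_1)d_{t-2}+(\gamma_1+\gamma_2)d_{t-4}+\gamma_2d_{t-6}$, and these three coefficients sum to $\Gamma$. By the Cauchy--Schwarz inequality there are fixed weights $\omega_i\ge0$ with
\begin{equation}\label{delta}
d_{t-1}^2\le\delta_t^2\le\sum_{i=1}^6\omega_id_{t-i}^2,\qquad\sum_{i=1}^6\omega_i=1+\Gamma^2 .
\end{equation}
In \eqref{basic} use $d_td_{t-j}\le\frac12(d_t^2+d_{t-j}^2)$ and
\[
d_t\|e_t\|\le\frac\sigma2d_t^2+\frac1{2\sigma}\|e_t\|^2=\frac\sigma2d_t^2+\lambda\xi_t+\lambda V'\delta_t^2-2\kappa\|e_t\|^2 .
\]
Adding $\kappa a_t^2$ to both sides gives
\[
\Phi(\zeta_{t+1})+\kappa a_t^2\le\Phi(\zeta_t)+\lambda\xi_t-\kappa\|e_t\|^2+\kappa\|e_{t-1}\|^2-c_0d_t^2+\sum_{i=1}^6c_id_{t-i}^2,
\]
where
\[
c_0=\frac{\theta-L-\sigma-\bar\alpha_1-\bar\alpha_2}2-\kappa,\qquad
c_i=\kappa+\lambda V'\omega_i+\frac{\bar\alpha_1}2\one_{\{i=2\}}+\frac{\bar\alpha_2}2\one_{\{i=4\}} .
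\]
The choice of $\kappa$ makes $c_0=c_1+\dots+c_6$. Hence \eqref{desc} holds for
\[
\Psi_t=\Phi(\zeta_t)+\kappa\|e_{t-1}\|^2+\sum_{i=1}^6(c_i+\dots+c_6)d_{t-i}^2,
\]
and \eqref{comp} follows from this formula and \eqref{delta}.

Let $X_t=\Psi_t-\underline\Phi+\lambda(\Upsilon_{t-1}+\Upsilon_{t-2})\ge0$. By \eqref{desc} and Definition \ref{defvr}(i), $\E_t[X_{t+1}+\kappa a_t^2]\le X_t$. Take expectations and sum over $t$.
\end{proof}

\begin{lemma}[subgradient bound and limit points]\label{lemsub}
For $t\ge1$, the points $\zeta_{t-1},\zeta_t,\zeta_{t+1},w_{t-1},w_t$ are within $Ca_t$ of one another. For each closed ball $Z$ there is $C_Z$ such that, if these points lie in $Z$, then
\[
\dist(0,\partial\Phi(\zeta_{t+1}))\le C_Za_t,\qquad\Phi(\zeta_{t+1})\le C_Z(1+a_t).
\]
On a path with $a_t\to0$, if $\zeta_{t_j}\to z^*$, then $\Phi(\zeta_{t_j})\to\Phi(z^*)$ and $z^*$ is critical.
\end{lemma}

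\begin{proof}
The first claim follows from $\|w_t-\zeta_t\|\le\gamma_1d_{t-2}+\gamma_2d_{t-4}$. Let $2k$ be the even element of $\{t-1,t\}$, so that the first block of $\zeta_{t+1}$ is $x_{k+1}$. By optimality,
\[
-\nabla_xH(w_{2k})-e_{2k}+\nabla\phi_1(x_k)-\nabla\phi_1(x_{k+1})+\alpha_{1k}(x_k-x_{k-1})+\alpha_{2k}(x_{k-1}-x_{k-2})
\]
is a Fr\'echet subgradient of $f$ at $x_{k+1}$. Adding $\nabla_xH(\zeta_{t+1})$ gives a vector of norm at most $C_Za_t$. The same holds for the second block, and the two vectors together form a subgradient of $\Phi$ at $\zeta_{t+1}$.

Minimality of $x_{k+1}$ also gives, for every $x$,
\begin{equation}\label{min}
f(x_{k+1})\le f(x)+C_Z(1+a_t)\|x-x_{k+1}\|+D_{\phi_1}(x,x_k),
\end{equation}
and likewise for $g$. Taking $x=x_0$ and $y=y_0$ bounds $\Phi(\zeta_{t+1})$, after enlarging $C_Z$. Along a subsequence converging to $z^*=(x^*,y^*)$, this bound and lower semicontinuity give $z^*\in\dom\Phi$. Taking $x=x^*$ and $y=y^*$ in \eqref{min} gives $\limsup_j\Phi(\zeta_{t_j})\le\Phi(z^*)$. Hence $\Phi(\zeta_{t_j})\to\Phi(z^*)$, and closedness of the subdifferential yields $0\in\partial\Phi(z^*)$.
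\end{proof}

The next lemma turns the variance bound into an inequality along the path. Its proof uses the exponential supermartingale behind Freedman's inequality \cite{Freedman} and the standard union bound over dyadic levels. High-probability bounds for variance-reduced estimators on a finite horizon are studied in \cite{Luo}.

\begin{lemma}[pathwise error bound]\label{lemconc}
For each $\varepsilon>0$ there is a random integer $m_0\ge2$, with finite moments of all orders, such that
\begin{equation}\label{conc}
\sum_{i=s_m}^t\xi_i\le\varepsilon S_t\qquad\text{for all }m\ge m_0\text{ and }t\in I_m .
\end{equation}
\end{lemma}

\begin{proof}
Fix $m$ and a level $l>0$. Put $r=\nu_m^{5/4}$, $B=r^2l/\nu_m^4$ and $Y_t=\|e_t\|^2+\Upsilon_t$. Let $\chi_t$ be the indicator of the $\F_t$-measurable event
\[
\{t\in I_m,\ S_t\le l,\ \max_{i\le t}A_i\le r\}.
\]
The first two calls of $I_m$ are restarts, and $S_t$ is nondecreasing on $I_m$. So (R1) gives $\bar\delta_t^{\,2}\le S_t/\nu_m^4$ on $I_m$. By Definition \ref{defvr}(ii), $0\le Y_t\le B$ when $\chi_t=1$, and $Y_t=0$ at the first two calls.

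For $t\in I_m$ put $\Upsilon'_t=\Upsilon_{t-2}\one_{\{t\ge s_m+2\}}$. We have $e^x\le1+(1+\eta)x$ for $0\le x\le\eta\le1$, and $(1+\eta)(1-\rho)\le1$. Therefore, on $\{\chi_t=1\}$,
\[
\E_t\exp\Big(\frac\eta BY_t\Big)\le1+\frac\eta B(1+\eta)\E_tY_t\le\exp\Big(\frac\eta B\big(\Upsilon'_t+V'\delta_t^2\big)\Big).
\]
Let $\Sigma_t=\sum_{i<t}\chi_i(Y_i-\Upsilon'_i-V'\delta_i^2)$. Then $\exp(\eta\Sigma_t/B)$ is a nonnegative supermartingale starting at $1$. By Lemma \ref{lemmart}, with probability at least $1-e^{-r}$,
\[
\sup_t\Sigma_t\le\frac{rB}\eta=\frac l{\eta\,\nu_m^{1/4}} .
\]
If $\chi_t=1$, then $\chi_i=1$ for $s_m\le i\le t$. The $\Upsilon$-terms then telescope to a nonnegative remainder, so $\sum_{i=s_m}^t\xi_i\le\Sigma_{t+1}$.

Apply this to the levels $l=2^j\tau_m$ with $0\le j\le\lceil3\nu_m^2\rceil$. The largest level is at least $1/\tau_m$. If $Q\le1/\tau_m$, then for each $t\in I_m$ some level satisfies $S_t\le l\le2S_t$. By \eqref{size} and Markov's inequality, outside an event of probability at most
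\[
(3\nu_m^2+2)e^{-r}+Cqm^2e^{-cr}+\tau_m\E Q,
\]
we have $\sum_{i=s_m}^t\xi_i\le2S_t/(\eta\nu_m^{1/4})$ for all $t\in I_m$. This probability decays faster than every power of $m$, and $2/(\eta\nu_m^{1/4})\le\varepsilon$ for large $m$. Hence the last index at which the inequality in \eqref{conc} fails has finite moments of all orders.
\end{proof}

Fix $\varepsilon\in(0,1]$ with $\lambda\varepsilon\le1$ and $\lambda\varepsilon(1+\Gamma^2)\le\kappa/2$, and take the corresponding $m_0$. Put
\[
U_m=\sum_{j\ge m}\tau_j,\qquad F_m=\Psi_{s_m}+2U_m,\qquad\Delta_m=F_m-F_{m+1},\qquad\Lambda_m=\sum_{t\in I_m}(d_t+\|e_t\|).
\]
Note that $U_m$ decays faster than every power of $m$. We now treat each window as one step of a descent method. Time windows and Lyapunov functions corrected by a tail sum are used in the K{\L} analysis of stochastic gradient methods with vanishing steps \cite{Tadic,QMM}. Here the windows depend on the path and determine when full gradients are computed.

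\begin{lemma}[descent over windows]\label{lemwin}
There is a constant $C_1\ge1$ such that, for all $m\ge m_0$,
\begin{gather}
\Delta_m\ge\tau_m+\frac\kappa2\sum_{t\in I_m}a_t^2,\label{w1}\\
0\le F_m-\Phi(\zeta_{t+1})\le C_1(\Delta_m+U_m)\qquad(t\in I_m),\label{w2}\\
\Lambda_m\le C_1(\Delta_m^{1/4}+\Delta_m),\qquad\Lambda_m\min_{t\in I_m}a_t\le C_1\Delta_m.\label{w3}
\end{gather}
\end{lemma}

\begin{proof}
Sum \eqref{desc}, and use \eqref{conc} together with $S_t\le\tau_m+(1+\Gamma^2)\sum_{i=s_m}^ta_i^2$. This gives
\[
\Psi_{t+1}+\frac\kappa2\sum_{i=s_m}^ta_i^2\le\Psi_{s_m}+\tau_m\qquad(t\in I_m),
\]
which proves \eqref{w1} and the lower bound in \eqref{w2}. Since $\xi_i\le a_i^2$, \eqref{desc}, \eqref{comp} and \eqref{w1} give
\[
\Psi_{s_{m+1}}\le\Psi_{t+1}+\lambda\sum_{i\in I_m}a_i^2\le\Phi(\zeta_{t+1})+C\Delta_m .
\]
The upper bound in \eqref{w2} follows because $F_m=\Delta_m+\Psi_{s_{m+1}}+2U_{m+1}$.

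Suppose that $|I_m|\ge2$, and let $t$ be the last call but one of $I_m$. Rule (R2) did not close the window at $t$, so $t-s_m+1<qS_t^{-1/2}$. By \eqref{conc}, $\sum_{i=s_m}^t\|e_i\|^2\le(V'+1)S_t$. Hence
\[
\sum_{i=s_m}^t(\delta_i+\|e_i\|)\le C\sqrt{(t-s_m+1)S_t}\le CS_t^{1/4}\le C\Delta_m^{1/4}.
\]
For the last call $i$ of any window $m\ge m_0$, we have $\delta_i+d_i+\|e_i\|\le Ca_i\le C\Delta_m^{1/2}$. Since $d_j\le\delta_{j+1}$ for all $j$, the first part of \eqref{w3} follows. The second part follows from $\Lambda_m\le2\sum_{t\in I_m}a_t$ and \eqref{w1}.
\end{proof}

\begin{lemma}[length of a window]\label{lemlen}
Let $\mathcal V\subset\R$ be finite and nonempty, and put $h(v)=\dist(v,\mathcal V)$. Let $\psi:(0,\infty)\to[0,\infty)$ be nonincreasing and integrable near $0$. Call a window $m\ge m_0$ \emph{far} if $h(F_m)\ge2C_1(\Delta_m+U_m)$. Suppose that window $m\ge m_0$ either is not far or satisfies
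\begin{equation}\label{far}
a_t\,\psi\big(h(F_m)/2\big)\ge1\qquad\text{for all }t\in I_m .
\end{equation}
Then, with the locally integrable function $\Theta(v)=1+h(v)^{-3/4}+\psi(h(v)/4)$,
\begin{equation}\label{len}
\Lambda_m\le C_2\Big(U_m^{1/4}+\int_{F_{m+1}}^{F_m}\Theta(v)\,dv\Big),
\end{equation}
where $C_2$ depends only on $C_1$.
\end{lemma}

\begin{proof}
On $[F_{m+1},F_m]$ we have $h(v)\le h(F_m)+\Delta_m$. If the window is far, then $h(v)\le2h(F_m)$ there. So \eqref{w3} and \eqref{far} give
\[
\Lambda_m\le C_1\Delta_m\psi(h(F_m)/2)\le C_1\int_{F_{m+1}}^{F_m}\psi(h(v)/4)\,dv .
\]
If $\Delta_m\le U_m$, then \eqref{w3} gives $\Lambda_m\le CU_m^{1/4}$. In the remaining case $h(v)\le5C_1\Delta_m$ on $[F_{m+1},F_m]$, so
\[
\Delta_m^{1/4}\le(5C_1)^{3/4}\int_{F_{m+1}}^{F_m}h(v)^{-3/4}\,dv .
\]
The first part of \eqref{w3} again gives \eqref{len}.
\end{proof}

We can now prove the main result. Let
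\[
\mathcal L=\sum_{k\ge1}\big(\|z_k-z_{k-1}\|+\dist(0,\partial\Phi(z_k))\big).
\]

\begin{theorem}[finite length]\label{thmain}
Suppose that Assumption \ref{ass} and \eqref{step} hold, and that Algorithm \ref{alg} is run with a regular estimator.

{\rm(i)} Let $\Phi$ be a K{\L} function. Almost surely, either $\|z_k\|\to\infty$, or $\mathcal L<\infty$ and $z_k$ converges to a critical point $z^*$ with $\Phi(z_k)\to\Phi(z^*)$.

{\rm(ii)} Let $\Phi$ be definable, and let the iterates lie almost surely in a fixed bounded set. Then $\E\mathcal L^r<\infty$ and $\E\|z_k-z^*\|^r\to0$ for every $r\ge1$. In particular, $\sum_k\E\|z_{k+1}-z_k\|<\infty$.
\end{theorem}

\begin{proof}
(i) Fix a path on which $m_0<\infty$, $\sum_ta_t^2<\infty$, and $\{z_k\}$ has a limit point $z^*$. By \eqref{w1}, $F_m$ is strictly decreasing for $m\ge m_0$, with a limit $F_\infty\ge\underline\Phi$. Thus $\Delta_m\to0$, and Lemma \ref{lemwin} gives $\Lambda_m\to0$ and $\Phi(\zeta_t)\to F_\infty$. By Lemma \ref{lemsub}, $z^*$ is critical and $\Phi(z^*)=F_\infty$.

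We use the trapping argument of \cite{ABS}, one window at a time. Let the K{\L} inequality at $z^*$ hold with $\varphi$ and $\eta_0$ on the ball of radius $r_0$ about $z^*$. Let $Z$ be the concentric closed ball of radius $2r_0$. Take $\mathcal V=\{F_\infty\}$, and let $\psi=C_Z\varphi'$ on $(0,\eta_0)$ and $\psi=0$ elsewhere.

Let $m$ be large, and suppose that $\|\zeta_{s_m}-z^*\|<r_0/2$. Since $\Lambda_m\to0$ and $a_t\to0$, for every $t\in I_m$ we have $\|\zeta_{t+1}-z^*\|<r_0$, and Lemma \ref{lemsub} applies on $Z$. If the window is far, then \eqref{w2} gives
\[
0<h(F_m)/2\le\Phi(\zeta_{t+1})-F_\infty<\eta_0 .
\]
The K{\L} inequality and the concavity of $\varphi$ then give \eqref{far}. So \eqref{len} holds for every such $m$.

Since $z^*$ is a limit point and $\Lambda_m\to0$, there is an arbitrarily large $m_1$ with
\[
\|\zeta_{s_{m_1}}-z^*\|+C_2\Big(\sum_{m\ge m_1}U_m^{1/4}+\int_{F_\infty}^{F_{m_1}}\Theta(v)\,dv\Big)<\frac{r_0}2 .
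\]
We have $\|\zeta_{s_{m+1}}-\zeta_{s_m}\|\le\Lambda_m$. By induction, $\|\zeta_{s_m}-z^*\|<r_0/2$ and \eqref{len} hold for all $m\ge m_1$. Therefore $\sum_ta_t\le7\sum_m\Lambda_m<\infty$ and $\zeta_t\to z^*$. Lemma \ref{lemsub}, applied to a ball containing all $\zeta_t$ and $w_t$, gives $\mathcal L<\infty$.

(ii) Let $Z$ be a deterministic closed ball containing all $\zeta_t$ and $w_t$. By Lemma \ref{lemsub}, $\mathcal L\le C\sum_m\Lambda_m$. We combine the K{\L} inequalities at several values, in the spirit of the uniform inequality of Josz \cite{Josz}. Choose a finite set $\mathcal V$ such that the intervals $(v-\eta_v,v+\eta_v)$, $v\in\mathcal V$, of Lemma \ref{lemdef} cover $[\underline\Phi,2C_Z]$. Put
\[
\psi(s)=1+C_Z\max_{v\in\mathcal V}\varphi_v'(s)\one_{\{s<\eta_v\}} .
\]

We check \eqref{far} for a call $t$ in a far window $m$. It is clear if $a_t\ge1$. If $a_t<1$, then $\Phi(\zeta_{t+1})\le2C_Z$. By the covering and \eqref{w2}, some $v\in\mathcal V$ satisfies
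\[
0<h(F_m)/2\le|\Phi(\zeta_{t+1})-v|<\eta_v,
\]
and \eqref{far} follows from Lemmas \ref{lemdef} and \ref{lemsub}. Thus \eqref{len} holds for all $m\ge m_0$. The deterministic function $\Theta$ is locally integrable and is bounded on $\{h\ge1\}$. Hence
\[
\sum_{m\ge m_0}\Lambda_m\le C(1+F_{m_0}-\underline\Phi).
\]

Let $T=qm_0^2\ge s_{m_0}$. Boundedness gives $d_t\le C$ and $\|e_t\|\le CA_t$. By \eqref{desc},
$F_{m_0}\le\Phi(z_0)+2U_1+\lambda\sum_{t<T}\|e_t\|^2$. It follows that $\mathcal L\le C\sum_{t<T}(1+A_t^2)$. The Minkowski and Cauchy--Schwarz inequalities give
\[
(\E\mathcal L^r)^{1/r}\le C\sum_{t\ge0}\big(\E(1+A_t^2)^{2r}\big)^{1/(2r)}\,\PP(T>t)^{1/(2r)} .
\]
This is finite, because the $A_t$ have uniform exponential tails and $T$ has all moments. Finally, $\Phi$ is a K{\L} function by Lemma \ref{lemdef}. Part (i) and bounded convergence give $\E\|z_k-z^*\|^r\to0$.
\end{proof}

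The next result needs neither the K{\L} property nor bounded iterates.

\begin{theorem}[number of restarts]\label{thcost}
There is an absolute constant $C$ such that the number of restarts in the first $K$ iterations is at most
\[
C\sqrt Q\,(2+K/q)^{2/3}\log^6(2+K/q),
\]
where $\E Q\le1+U_1+(1+\Gamma^2)(\Phi(z_0)-\underline\Phi)/\kappa$.
\end{theorem}

\begin{proof}
Let $N(T)$ be the number of windows that meet $\{0,\dots,T-1\}$, and let $S^{(m)}$ be the last value of $S_t$ in $I_m$. Then $\sum_mS^{(m)}\le Q$. The windows $m<N(T)$ contain at most $T$ calls in total. By (R2), each has $|I_m|=qm$ or $|I_m|\sqrt{S^{(m)}}\ge q$. At most $\sqrt{2T/q}$ are of the first kind. By H\"older's inequality, the number of the second kind is at most
\[
\sum_{m<N(T)}(|I_m|/q)^{2/3}(S^{(m)})^{1/3}\le(T/q)^{2/3}Q^{1/3}.
\]
Therefore
\begin{equation}\label{count}
N(T)\le1+\sqrt{2T/q}+(T/q)^{2/3}Q^{1/3}.
\end{equation}
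A restart at a call $t\ge s_m+2$ of $I_m$ has $S_{t-1}<(1-\nu_m^{-4})S_t$, so it raises $\log S_t$ by at least $\nu_m^{-4}$. Since $\tau_m\le S_t\le Q$, window $m$ has at most $2+\nu_m^6+\nu_m^4\log Q$ restarts. Sum this over $m\le N(2K)$, and use $Q^{1/3}(1+\log Q)^6\le C\sqrt Q$. The bound on $\E Q$ comes from Lemma \ref{lemdesc}.
\end{proof}

\begin{remark}
Take SARAH with $b=p=q=\lceil\sqrt n\,\rceil$ and $n\ge2$. Then $V\le M^2$, so $\theta$ and a lower bound for $\kappa$ can be chosen independently of $n$. By Theorem \ref{thcost}, $K$ iterations use $O(n+\sqrt nK)$ component gradients in expectation, restarts included. For uniformly bounded iterates, Lemmas \ref{lemdesc} and \ref{lemsub} give $\frac1K\sum_{k=1}^K\E\dist^2(0,\partial\Phi(z_k))=O(1/K)$. Thus the known complexity $O(n+\sqrt n\,\varepsilon^{-2})$ for an $\varepsilon$-critical point \cite{SPIDER,DT,PAGE} is preserved.
\end{remark}

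\begin{theorem}[convergence rates]\label{thrate}
Under the hypotheses of Theorem \ref{thmain}(i), the following hold on almost every path with $z_k\to z^*$. The constants may depend on the path.

{\rm(i)} If $\Phi$ has exponent $\vartheta\in(\frac12,1)$ at $z^*$, then $\|z_k-z^*\|=O\big(k^{-\frac{1-\vartheta}{2\vartheta-1}}\big)$.

{\rm(ii)} If $\Phi$ has exponent $\vartheta\le\frac12$ at $z^*$, then $\|z_k-z^*\|=O(k^{-r})$ for every $r>0$. If in addition $z^*$ is a local minimizer, then $\|z_k-z^*\|=O(R^{-k})$ for some $R>1$.
\end{theorem}

\begin{proof}
In this proof the constants may depend on the path.

(i) Put $g_m=F_m-F_\infty$. Every sufficiently late window has one of three types.
\begin{itemize}
\item[(a)] $g_m\le4C_1U_m$.
\item[(b)] $g_m\le4C_1\Delta_m$, so that $g_{m+1}\le(1-\frac1{4C_1})g_m$.
\item[(c)] The window is far for $\mathcal V=\{F_\infty\}$.
\end{itemize}
In case (c), \eqref{far} gives $a_t\ge cg_m^\vartheta$ on $I_m$, so $\Delta_m\ge c|I_m|g_m^{2\vartheta}$ by \eqref{w1}. By convexity,
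\begin{equation}\label{rec}
g_{m+1}^{1-2\vartheta}-g_m^{1-2\vartheta}\ge(2\vartheta-1)g_m^{-2\vartheta}\Delta_m\ge c|I_m| .
\end{equation}

Let $T$ be large, with $T\in I_N$. By \eqref{size} and \eqref{count}, each window $m\le N$ has $O(T^{2/3})$ calls, and the windows with $T^{1/4}\le m<N$ contain $T-O(T^{2/3})$ calls. If one of these windows has type (a), or at least $\log^2T$ of them have type (b), then
\[
g_N\le CU_{\lceil T^{1/4}\rceil}+Ce^{-c\log^2T}.
\]
Otherwise those of type (c) contain at least $T/2$ calls. Then \eqref{rec} and the monotonicity of $g_m$ give $g_N^{1-2\vartheta}\ge cT$. In every case,
\[
\sum_{t\ge T}d_t^2\le\frac2\kappa g_N\le CT^{-\frac1{2\vartheta-1}} .
\]
The Cauchy--Schwarz inequality gives $\sum_{T\le t<2T}d_t\le CT^{-\frac{1-\vartheta}{2\vartheta-1}}$. Sum this over $T=2k,4k,8k,\dots$.

(ii) Every number in $[\frac12,1)$ is now an exponent at $z^*$, so the first claim follows from (i).

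For the second claim, take a rational $R>1$ with $R^2(1-\rho)\le1$. Define the $\F_t$-measurable variables
\[
W_t=\sum_{i<t}R^i\xi_i,\qquad P_t=W_t-R^tV'\delta_t^2,\qquad X_t=W_t+R^{t-1}\Upsilon_{t-1}+R^{t-2}\Upsilon_{t-2}.
\]
Then $X_0=0$, $\E_tX_{t+1}\le X_t$ and $X_{t+1}\ge P_t$. For $J\in\mathbb N$, stop $X_t+J$ at the first $t$ with $P_t<-J$. The stopped process is a nonnegative supermartingale, so it is almost surely bounded. Hence, almost surely and for all such $R$,
\begin{equation}\label{impl}
\inf_tP_t>-\infty\quad\Longrightarrow\quad\sup_tW_t<\infty .
\end{equation}

Suppose that the path converges to a local minimizer with exponent $\frac12$. For large $t$, \eqref{comp}, the K{\L} inequality and Lemma \ref{lemsub} give
\[
\Psi_t-F_\infty\ge\lambda V'\delta_t^2,\qquad\Psi_{t+1}-F_\infty\le C_0a_t^2 .
\]
Choose $R$ as above with $(R-1)C_0\le\kappa/2$. By \eqref{desc}, for large $t$,
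\[
R^{t+1}(\Psi_{t+1}-F_\infty)+\frac\kappa2R^ta_t^2\le R^t(\Psi_t-F_\infty)+\lambda R^t\xi_t .
\]
Summing gives $\frac\kappa2\sum_{i<t}R^ia_i^2\le C+\lambda P_t$ for large $t$. Thus $P_t$ is bounded below. By \eqref{impl}, $P_t\le W_t$ is also bounded above. Therefore $d_t=O(R^{-t/2})$, and the claim follows.
\end{proof}

\section{Divergence without restarts}\label{sec5}

Zhang's example \cite{Zhang} refutes the expected K{\L} inequality, but its iterates converge. We show that convergence itself can fail. The estimator below is built for this purpose, and we make no claim about SAGA or SARAH without restarts.

\begin{proposition}\label{counter}
Let $V>0$. There is a semialgebraic instance of \eqref{MP} with $H=0$, and a regular estimator with constant $V$ that is restarted only at calls $0$ and $1$, with the following property. For $\phi_1=\phi_2=\frac12\|\cdot\|^2$ and zero inertia, the iterates \eqref{iter} lie in a fixed bounded set, and with probability at least $\frac12$ they do not converge and no $z_k$, $k\ge1$, is critical.

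The estimator also satisfies \cite[Definition 3.4]{GZD} with $\bar V=V$. For small $V$ and $L$, both \eqref{old} and \eqref{step} hold.
\end{proposition}

\begin{proof}
Choose $\varepsilon\in(0,1]$ with $2\varepsilon^2\le V$, put $\pi=\varepsilon^2/64$, and choose an integer $N\ge1$ with $(1-\pi)^{N/2}\le\frac14$. In this proof $x=(r,v,w,s)\in\R^4$ and $y\in\R$. Let $g=0$, and let $f$ equal
\[
P(x)=w(v^3-3vr^{2N})-s^2/4
\]
on $[-c,c]^3\times[-1,1]$ and $+\infty$ elsewhere. For small $c$ we have $\nabla^2P\succeq-\frac12I$ on this box, so the $x$-subproblem is strongly convex. Any prescribed point $x_{k+1}$ of the box is its solution for the error
\begin{equation}\label{presc}
e_{2k}=x_k-x_{k+1}-\nabla P(x_{k+1}).
\end{equation}
The last coordinate of this error is zero when $s$ doubles. For $i\ge i_0$, with $i_0$ large, put
\[
r_i=i^{-1/2},\quad\bar w_i=-\sum_{j\ge i}\frac{(-1)^j}j,\quad h_i=2r_i^{3N},\quad X_i=\big(r_i,(-1)^ir_i^N,\bar w_i,0\big).
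\]
Start from $x_0=X_{i_0}+\nabla P(X_{i_0})$. An exact step gives $x_1=X_{i_0}$. Round $i$ begins at $X_i$ and has two phases.

\emph{Phase 1.} Move $(r,w)$ to $(r_{i+1},\bar w_{i+1})$ in $\lceil1/(ih_i)\rceil$ equal steps, keeping $v=(-1)^ir^N$. Since $|w|\le1/i$ on this curve, as $i\to\infty$ we have
\[
\partial_vP=0,\qquad\partial_rP=O(i^{-1/2}h_i),\qquad\partial_wP=-(-1)^ih_i(1+o(1)).
\]
Each step changes $w$ by $(-1)^ih_i(1+o(1))$ and changes $r$ and $v$ by $O(i^{-1/2}h_i)$. So the first three coordinates of \eqref{presc} are $o(h_i)$.

Keep $s=0$ except in the last $O(\log i)$ steps. In those steps let $s$ take the values $\varepsilon h_i,2\varepsilon h_i,4\varepsilon h_i,\dots$, ending in $[r_i^N,2r_i^N)$. The last coordinate of \eqref{presc} is then at most $\varepsilon h_i/2$ in absolute value. Every step of this phase, and the step into $X_i$, has length at least $(1-o(1))h_i$. Hence $\|e_{2k}\|\le\varepsilon\|x_k-x_{k-1}\|$ in this phase.

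\emph{Phase 2.} While $s\le\frac12$, repeat the following independent trial. With probability $\pi$, jump to $X_{i+1}$ and begin the next round. Otherwise double $s$ and keep the other coordinates. If $s$ exceeds $\frac12$, the round fails, and we set $e_{2k}=0$ from then on.

At each trial $\|x_k-x_{k-1}\|\ge s/2$. A jump has error at most $2r_i^N+s+2h_i\le4s$, and a doubling has error at most $2h_i\le\varepsilon s/2$. So in both phases
\[
\|e_{2k}\|\le8\|x_k-x_{k-1}\|,\qquad
\E_{2k}\|e_{2k}\|^2\le(64\pi+\varepsilon^2)\|x_k-x_{k-1}\|^2\le V\|x_k-x_{k-1}\|^2 .
\]

For the second block take $y_0=0$, $e_1=0$, and $e_{2k+1}=\pm\varepsilon\|x_{k+1}-x_k\|$ for $k\ge1$. Then $y_{k+1}=y_k-e_{2k+1}$. Choose the signs so that $y_k$ rises until it is at least $1$, then falls until it is at most $0$, and so on. All iterates lie in a fixed bounded set. Definition \ref{defvr} holds with $\Upsilon_t=0$ and $A_t=8$. The same bounds give \cite[Definition 3.4]{GZD} with zero memory terms, $V_1=V$, $V_2=8$, $V_\Upsilon=0$ and $\rho=1$.

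Round $i$ fails only after at least $\frac N2\log_2i-2$ unsuccessful trials, so it fails with probability at most $(1-\pi)^{-2}i^{-2}$. For large $i_0$, with probability at least $\frac12$ no round fails. On this event $\{x_k\}$ has length at least $\sum_{i\ge i_0}1/i=\infty$, so $y_k$ crosses $[0,1]$ infinitely often. Moreover $|w|<c$ and $\partial_wP\ne0$ at every $x_k$ with $k\ge1$, so none of these iterates is critical.
\end{proof}

\section{Conclusion}

With a vanishing fraction of restarts, STiBPALM with SAGA or SARAH has, almost surely, the finite-length property of deterministic PALM on all K{\L} functions. The step size is constant and does not depend on the desingularizing function. For definable objectives and uniformly bounded iterates, the length has finite moments of all orders. Our rates are almost sure, and the linear rate is proved only at local minimizers. We do not establish the rates in expectation stated in \cite[Theorem 4.2]{GZD}.

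\appendix
\section*{Appendix}

We prove Proposition \ref{propvr}. The mean-square estimates are the usual ones \cite{DT,PAGE}. They use the fact that the mean of a uniform sample of size $b$ from vectors $X_1,\dots,X_n$ has variance at most $\frac1{bn}\sum_i\|X_i\|^2$. With the choices below, $e_t=0$ and $\Upsilon_t=0$ at a restart, so only ordinary calls need checking.

\section{SAGA variance bound}

Put $\pi=b/n$ and $\beta=2/(b\pi)$. Let $t_i^+=t$ if $t$ is a restart or $i\in B_t$, and let $t_i^+=t_i$ otherwise. Define
\[
R_t=\frac{M^2}n\sum_{i=1}^n\|w_t-w_{t_i}\|^2,\qquad\Upsilon_t=\frac{\beta M^2}n\sum_{i=1}^n\|w_t-w_{t_i^+}\|^2 .
\]
At an ordinary call, $\E_t\|e_t\|^2\le R_t/b$ and $\E_t\Upsilon_t=\beta(1-\pi)R_t$. Hence
\[
\E_t[\|e_t\|^2+\Upsilon_t]\le(1-\pi/2)\beta R_t .
\]
With $s=\frac\pi2(1-\frac\pi2)$, Young's inequality gives $\beta R_t\le\Upsilon_{t-2}/(1-s)+\beta M^2\delta_t^2/s$. Thus Definition \ref{defvr}(i) holds with
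\[
1-\rho=\frac{1-\pi/2}{1-s}<1,\qquad V=\frac{2\beta M^2}\pi=\frac{4M^2n^2}{b^3}.
\]

Let $n_t$ be the least $j\ge1$ such that $t-2j\le1$ or the batches $B_{t-2},\dots,B_{t-2j}$ cover $\{1,\dots,n\}$. Then $n_t$ is $\F_t$-measurable and $\PP(n_t>j)\le n(1-\pi)^j$. We have $t_i\ge t-2n_t$, and none of the calls $t_i+2,t_i+4,\dots,t$ is a restart. So $\|w_t-w_{t_i}\|\le n_t\bar\delta_t$. Definition \ref{defvr}(ii) therefore holds with $A_t=Mn_t\sqrt{4+\beta}$.

The version of SAGA in \cite{GZD} evaluates each stored point of the active block at the current value of the other block. The same proof covers it if $M$ also bounds the partial Lipschitz constants of the $H_i$, because each gradient difference is still at most $M\|w_t-w_{t_i}\|$.

\section{SARAH variance bound}

At an ordinary call, $e_t=0$ with probability $1/p$. Otherwise $e_t-e_{t-2}$ is conditionally centered, has mean square at most $M^2\delta_t^2/b$, and has norm at most $2M\delta_t$. With $\Upsilon_t=p\|e_t\|^2$ this gives
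\[
\E_t[\|e_t\|^2+\Upsilon_t]\le\Big(p-\frac1p\Big)\Big(\|e_{t-2}\|^2+\frac{M^2}b\delta_t^2\Big)=\Big(1-\frac1{p^2}\Big)\Upsilon_{t-2}+V\delta_t^2 .
\]
Let $n_t$ be the least $j\ge1$ such that $t-2j\le1$ or the draw at call $t-2j$ selected the full gradient. Then $n_t$ is $\F_t$-measurable and $\PP(n_t>j)\le(1-1/p)^j$. Summing the increments since the last exact evaluation for this block gives $\|e_t\|\le2Mn_t\bar\delta_t$. So Definition \ref{defvr}(ii) holds with $A_t=2Mn_t\sqrt{p+1}$. \qed

\end{document}
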